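\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite,booktabs,float,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ii}{\mathrm{i}}

\title{Generalization of Quantum Neural Networks Beyond Stability:\\ A Square-Root Law in the Training Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Quantum neural networks (QNNs) are usually trained by stochastic gradient descent (SGD), and it is natural to ask how long they can be trained before they overfit. Known stability bounds grow exponentially in the effective training time $\tau$, which is proportional to the number of trainable gates times the sum of the step sizes. In this paper, we replace the exponential by a square root. We first prove that, with high probability over $m$ examples, every run of SGD has generalization gap $\mathcal{O}(\sqrt{(1+\tau)/m}\,\log m)$. The bound holds simultaneously for all step sizes, example orders and stopping times. It needs no smoothness of the loss and depends on the size of the circuit only through $\tau$. It also covers data re-uploading and noisy circuits. We next show that for constant step sizes the rate is optimal up to logarithmic factors, already for a linear loss. Finally, we show that uniform stability can be lost completely at $\tau=\mathcal{O}(\log m)$, although generalization persists until $\tau$ is nearly $m$. Our main tool is a covering bound for the set of all parameters that gradient steps can reach.
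\end{abstract}

\section{Introduction}
A quantum neural network (QNN) is a parameterized quantum circuit whose angles are fitted to data by a classical optimizer, most often stochastic gradient descent (SGD). For a circuit with $K$ trainable gates and a sample of size $m$, uniform convergence bounds the generalization gap by $\mathcal{O}(\sqrt{K\log K/m})$ \cite{caro2022}. This says nothing about over-parameterized circuits, where $K\geq m$, and QNNs can indeed fit random labels \cite{gil2024}. A guarantee in that regime has to use the way the circuit is trained.

Algorithmic stability \cite{bousquet2002,hardt2016} gives such guarantees. It was applied to QNNs by Zhu, Yao, Liu and Wang \cite{zhu2025} and by Yang, Xie and Xu \cite{yang2025}. For $T$ iterations with step size $\eta$, the main generalization bound of \cite{yang2025} is
\begin{equation}\label{eq:old}
\mathcal{O}\left(\frac{(1+\eta\kappa)^T}{m}\log m\log\frac1\delta+M\sqrt{\frac{\log(1/\delta)}{m}}\right),
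\qquad \kappa=\alpha_\ell K\|O\|+\sqrt2\,\nu_\ell K\|O\|^2 .
\end{equation}
Here $O$ is the observable, $\delta$ is the failure probability, and the loss is $\alpha_\ell$-Lipschitz, $\nu_\ell$-smooth and bounded by $M$. For $\eta\kappa\leq1$, this bound is vacuous once $\eta\kappa T$ exceeds a multiple of $\log m$.

In this paper, we show that QNNs generalize for exponentially longer, and we determine the worst-case rate up to logarithmic factors. The results are stated in terms of the \emph{effective training time}
\begin{equation}\label{eq:tau}
\tau:=\alpha_\ell K\|O\|\sum_{t=0}^{T-1}\eta_t\;\leq\;\kappa\sum_{t=0}^{T-1}\eta_t .
\end{equation}
We make the following contributions.
\begin{itemize}
\item We prove a high-probability bound of order $\sqrt{(1+\tau)/m}\,\log m$ for arbitrary step sizes (Theorem \ref{thm:main}). It replaces the leading term of \eqref{eq:old} by $\sqrt{(1+\eta\kappa T)/m}\,\log m$ and drops the smoothness assumption. For step sizes $c/(t+1)$, it reduces the dependence on $T$ from polynomial to $\sqrt{\log T}$.
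\item We obtain this bound from a deterministic property of quantum circuits (Theorem \ref{thm:cover}). After rescaling, all parameters reachable in time $\tau$ lie within distance $4\sqrt\tau$ of a set whose log-cardinality is nearly linear in $\tau$, however unstable the dynamics are.
\item We allow data re-uploading and arbitrary noise channels. Depolarizing noise improves the bound by an explicit factor (Corollary \ref{cor:noise}).
\item We prove lower bounds for constant step sizes (Theorem \ref{thm:lower}). The worst-case expected gap grows exponentially during a logarithmic initial phase and like $\sqrt\tau$ afterwards, up to logarithmic factors.
\item We show that no uniform stability bound can imply our result (Theorem \ref{thm:unstable}).
\end{itemize}

\section{Related Work}
\textbf{Generalization bounds for QNNs.} Bounds in terms of the number of trainable gates appear in \cite{du2022,caro2022,ohno2026}, and a lower bound matching $\sqrt{K\log K/m}$ is reported in \cite[Section 10.30.1]{senge2026}. The paper \cite{caro2022} also gives a refinement for runs in which few gates move substantially. The motion of the other gates then contributes a term that does not decay with $m$. The PAC-Bayesian bounds of \cite{rodriguez2026} depend on how far the learned layers are from the completely depolarizing channel, and are not expressed through the training time. The works closest to ours are \cite{zhu2025,yang2025}. Both obtain bounds exponential in $T$ for constant step sizes. The latter also treats decaying step sizes and gives an on-average stability bound, which retains the expansion factors $1+\eta_t\kappa$. We work in the setting of \cite{yang2025}.

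\textbf{Stability and trajectory-based bounds.} Classical non-convex examples of instability are given in \cite{charles2018,zhang2022}. Our lower bounds use the same familiar mechanism, amplification near an unstable critical point. The idea of covering the points that SGD can reach is due to Park, \c{S}im\c{s}ekli and Erdogdu \cite{park2022}; see also \cite{sachs2023}. Their covers rely on piecewise contractive updates, which we do not have. Other trajectory-based bounds control the norm of the iterates \cite{wang2022} or use the stability of a kernel along the path \cite{chen2025}.

\textbf{Techniques.} For linear models, the analogue of our covering bound follows from Maurey's lemma \cite{pisier1981}, and our greedy encoding is modeled on the perceptron argument \cite{novikoff1962}. We also use Talagrand's majorizing measure theorem \cite{talagrand2005}, a dyadic product estimate in the spirit of rough path theory \cite{lyons1998}, the quasi-probability inversion of noise from \cite{temme2017}, and symmetrization for sample-dependent classes as in \cite{foster2019}. The new ingredient is Lemma \ref{lem:local}, which lets a perceptron-type argument run in a nonlinear quantum model.

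\section{Problem Setup}
\subsection{Quantum Neural Networks and Notations}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The letter $C$ denotes a universal constant that may change from line to line.

A QNN encodes an input $x$ into an $N$-qubit state $\rho(x)$, applies a circuit, and measures a Hermitian observable $O\neq0$. Its output is
\[
f_\theta(x)=\Tr\big(OU(\theta)\rho(x)U(\theta)^\dagger\big),\qquad
U(\theta)=V_K\,e^{-\ii\theta_KP_K/2}\,V_{K-1}\cdots V_1\,e^{-\ii\theta_1P_1/2}\,V_0 ,
\]
where $\theta\in\R^K$, the $P_j$ are Pauli strings, and the $V_j$ are fixed unitaries. Our upper bounds allow two extensions. The $V_j$ may depend on $x$, which covers data re-uploading. They may also be replaced by arbitrary quantum channels that do not depend on $\theta$, which covers noise. Our lower bounds use neither extension.

It is convenient to rescale the parameters and the output:
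\[
\phi=\sqrt K\,\theta,\qquad F_x(\phi)=f_{\phi/\sqrt K}(x)/\|O\| .
\]

\subsection{Training, Generalization and Stability}
Let $S=(z_1,\dots,z_m)$, with $z_i=(x_i,y_i)$ and $m\geq2$, be drawn i.i.d.\ from a distribution $\mathcal D$. For a loss $\ell$, put
\[
R_{\mathcal D}(\theta)=\E_{(x,y)\sim\mathcal D}\,\ell(f_\theta(x);y),\qquad
R_S(\theta)=\frac1m\sum_{i=1}^m\ell(f_\theta(x_i);y_i),\qquad
\gap(\theta)=R_{\mathcal D}(\theta)-R_S(\theta).
\]

\begin{definition}[Stochastic Gradient Descent]
Fix $\theta_0\in\R^K$. A \emph{run} of SGD with step sizes $\eta_t\geq0$ and indices $i_t\in[m]$ is the sequence
\[
\theta_{t+1}=\theta_t-\eta_t\,\ell'(f_{\theta_t}(x_{i_t});y_{i_t})\,\nabla_\theta f_{\theta_t}(x_{i_t}),\qquad 0\leq t<T .
\]
We speak of \emph{uniform sampling} when the $i_t$ are i.i.d.\ uniform and independent of $S$. We write $n=\min\{T,m\}$.
\end{definition}
A random initialization that is independent of $S$ is handled by conditioning on it.

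\begin{definition}[Uniform Stability]
SGD is $\epsilon$-uniformly stable if changing one example of any dataset changes $\E\,\ell(f_{\theta_T}(x);y)$ by at most $\epsilon$, for every $(x,y)$. The expectation is over the indices.
\end{definition}

\begin{definition}[Reachable Set]
Let $X$ be a finite nonempty set of inputs. We denote by $\mathcal H_\tau(X)$ the set of endpoints of all finite sequences that start at $\phi_0=\sqrt K\theta_0$ and satisfy
\[
\phi_{t+1}=\phi_t+h_tg_t,\qquad g_t\in\mathrm{conv}\{\pm\nabla F_x(\phi_t):x\in X\},\qquad h_t\geq0,\qquad \sum_th_t\leq\tau .
\]
For a dataset $S$, the set $\mathcal H_\tau(S)$ is formed from its inputs.
\end{definition}

\subsection{Main Assumption}
\begin{assumption}[$\alpha_\ell$-Lipschitzness]\label{ass:lip}
For every $(x,y)$, the function $\ell(\cdot;y)$ is $\alpha_\ell$-Lipschitz on the range of $\theta\mapsto f_\theta(x)$. Where it is not differentiable, $\ell'$ denotes any number in $[-\alpha_\ell,\alpha_\ell]$.
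\end{assumption}

\begin{remark}\label{rem:reach}
In the rescaled coordinates, an SGD step is $\phi_{t+1}=\phi_t-\eta_tK\|O\|\,\ell'\,\nabla F_{x_{i_t}}(\phi_t)$. Hence every run with effective training time at most $\tau$ ends in $\mathcal H_\tau(S)$. This is the only property of SGD used in Theorem \ref{thm:main}, so that theorem also covers mini-batches, full-batch descent and clipping of the gradient norm.
\end{remark}

\section{Main Results}
We state the upper bounds first and the lower bounds second. All proofs are in Appendix \ref{app:proofs}.

\subsection{Trajectory-Based Generalization Bounds}
\begin{theorem}[Covering Bound]\label{thm:cover}
For every QNN, every finite nonempty set $X$ of inputs and every $\tau\geq1$, there is a set $\mathcal C\subset\R^K$ with
\[
\log|\mathcal C|\leq C\,\tau\log(2\tau)\log(2\tau|X|)
\]
such that every point of $\mathcal H_\tau(X)$ is within Euclidean distance $4\sqrt\tau$ of $\mathcal C$.
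\end{theorem}

\begin{remark}
A trajectory has length at most $\tau$, and a ball of radius $r$ has Rademacher complexity $\mathcal O(r/\sqrt m)$ by Lemma \ref{lem:rad}. Enclosing the trajectory in a single ball of radius $\tau$ therefore gives $\tau/\sqrt m$. Theorem \ref{thm:cover} uses many balls of radius $4\sqrt\tau$, and this produces the square root below.
\end{remark}

\begin{theorem}[Generalization Bound]\label{thm:main}
Let Assumption \ref{ass:lip} hold, let $\ell$ take values in $[0,M]$, and let $\tau$ be given by \eqref{eq:tau}.
\begin{enumerate}
\item[(a)] For $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$, simultaneously for all $T$, all step sizes and all index sequences,
\[
|\gap(\theta_T)|\leq C\alpha_\ell\|O\|\sqrt{\frac{1+\tau}{m}}\,\log m+CM\sqrt{\frac{\log(2/\delta)}{m}} .
\]
\item[(b)] If $T$ and the step sizes are fixed and the indices are independent of $S$, then
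\[
|\E\,\gap(\theta_T)|\leq C\alpha_\ell\|O\|\,\frac{\sqrt{n(1+\tau)}}{m}\,\log(2n).
\]
\end{enumerate}
\end{theorem}

Inserting the two schedules studied in \cite{yang2025} into \eqref{eq:tau} gives the following.

\begin{corollary}[Constant and Decaying Step Sizes]\label{cor:steps}
On the event of Theorem \ref{thm:main}(a), the first term of the bound is at most
\begin{enumerate}
\item[(a)] $C\alpha_\ell\|O\|\sqrt{(1+\eta\kappa T)/m}\,\log m$, if $\eta_t=\eta$;
\item[(b)] $C\alpha_\ell\|O\|\sqrt{(1+c\kappa\log(eT))/m}\,\log m$, if $\eta_t\leq c/(t+1)$.
\end{enumerate}
Here $\kappa$ may be replaced by the smaller quantity $\alpha_\ell K\|O\|$.
\end{corollary}

\begin{remark}
We compare these bounds with earlier ones, treating $\alpha_\ell,\nu_\ell,\|O\|$ and $M$ as constants.
\begin{itemize}
\item \textit{Constant step sizes.} For $\eta\kappa\leq1$, the bound \eqref{eq:old} requires $\eta\kappa T=\mathcal O(\log m)$. Ours tends to zero whenever $\eta\kappa T=o(m/\log^2m)$. For example, take $K\geq m$, $\eta=1/(K\sqrt m)$ and $T=m^{5/4}$. Both \eqref{eq:old} and the gate-counting bounds are vacuous, while we obtain $\mathcal O(m^{-1/8}\log m)$.
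\item \textit{Decaying step sizes.} The leading term in \cite{yang2025} is $T^{c\kappa/(c\kappa+1)}/m$, up to logarithms. For fixed $c\kappa$, it allows polynomially many iterations. Part (b) allows $T=\exp(o(m/\log^2m))$.
\item \textit{Adaptivity.} The stability bounds concern the average over the indices, for a schedule fixed in advance. Theorem \ref{thm:main}(a) holds for each run, so the step sizes, the order of the examples and the stopping time may all be chosen from the data.
\item \textit{Short runs.} The stability bounds can be smaller than ours when $\eta\kappa T=\mathcal O(\log m)$, or when $T\ll m$ and the steps are large. One can always take the minimum.
\end{itemize}
\end{remark}

Theorem \ref{thm:main} holds unchanged under any noise channels. For the noise model of \cite{yang2025} it improves.

\begin{corollary}[Generalization Bound Under Depolarizing Noise]\label{cor:noise}
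Suppose that the channel $\rho\mapsto(1-p)\rho+p\Id/2^N$ follows each of the $K_g$ unitary gates of the circuit, and put $q=(1-p)^{K_g}$. Then Theorem \ref{thm:main}(a) holds with first term
\[
Cq\,\alpha_\ell\|O\|\sqrt{\frac{1+q\tau}{m}}\,\log m .
\]
\end{corollary}

\subsection{Lower Bounds and the Limits of Uniform Stability}
In this subsection the loss is $\ell(f;y)=1-yf$ with $y=\pm1$, and $\|O\|=1$. Thus $\alpha_\ell=1$, $\nu_\ell=0$ and $M=2$, and the assumptions behind \eqref{eq:old} hold. SGD starts at $\theta_0=0$ and uses uniform sampling and a constant step size $\eta>0$, so $\tau=\eta KT=\eta\kappa T$. We put $C_0=2^{24}$ and make no attempt to optimize constants.

\begin{theorem}[Generalization Lower Bound]\label{thm:lower}
There are universal constants $c_0>0$ and $n_0$ with the following property. In each of the cases below, some QNN with $K\geq2$ single-qubit rotations and some distribution $\mathcal D$ satisfy the stated bound.
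\begin{enumerate}
\item[(a)] If $n\geq n_0$ and $\tau\leq C_0\log(2n)$, then $\displaystyle\E\,\gap(\theta_T)\geq c_0\,\frac{e^{c_0\tau}-1}{m}$.
\item[(b)] If $C_0\log(2n)\leq\tau\leq\min\{K,n\}$, then $\displaystyle\E\,\gap(\theta_T)\geq c_0\,\frac{\sqrt{n\tau}}{m\log(8n/\tau)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
In this setting, \cite[Theorem 4.1]{yang2025} bounds the expected gap by $2\sqrt2(e^\tau-1)/m$. Part (a) shows that this exponential growth does occur at first. Part (b) matches Theorem \ref{thm:main}(b) up to a factor $\mathcal O(\log^2n)$, for runs both shorter and longer than one epoch. In particular, for $T\geq m$ and $C_0\log(2m)\leq\tau\leq\min\{K,m\}$, the worst-case expected gap is
\[
\widetilde\Theta\Big(\sqrt{\eta KT/m}\Big).
\]
The upper limit on $\tau$ is necessary up to logarithms. Beyond $K$ the gate-counting bound takes over, and beyond $n$ the trivial bound $Mn/m$ does.
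\end{remark}

\begin{theorem}[Uniform Stability Lower Bound]\label{thm:unstable}
Let $K\geq1$ and $C_0\log(2n)\leq\tau\leq T$. There is a single-qubit QNN with $K$ rotations on which SGD is not $\epsilon$-uniformly stable for any $\epsilon<n/(48m)$.
\end{theorem}

\begin{remark}
SGD with uniform sampling is always $(Mn/m)$-uniformly stable, because it visits a given example with probability at most $n/m$. So after logarithmic time, the trivial stability bound is optimal up to a constant. For $T\geq m$ and $\tau=C_0\log(2m)$, the stability constant is at least $1/48$, while Theorem \ref{thm:main} bounds the gap by $\mathcal O(\log^{3/2}m/\sqrt m)$.
\end{remark}

\section{Conclusion}
We have shown that the generalization gap of an SGD-trained QNN grows at most like the square root of the effective training time. This rate is attained up to logarithmic factors, and it holds long after uniform stability has failed. The exact logarithmic factor remains open, as do matching lower bounds for decaying step sizes. Our analysis assumes exact gradients and one gate per parameter. It would be interesting to treat finite-shot gradients and shared parameters, and to measure the growth of the gap on real datasets.

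\newpage
\appendix

\section{Notations}
Table \ref{tab:notation} lists the symbols that recur in the proofs.
\begin{table}[H]
\caption{Recurring symbols.}\label{tab:notation}
\centering
\begin{tabular}{l|l}
\toprule
Symbol & Meaning\\
\midrule
$K,\ m,\ T$ & numbers of trainable gates, examples and iterations\\
$n$ & $\min\{T,m\}$\\
$\tau$ & effective training time \eqref{eq:tau}\\
$\phi,\ F_x$ & rescaled parameter and output\\
$\mathcal H_\tau(X)$ & rescaled parameters reachable in time $\tau$ using inputs from $X$\\
$G$ & standard Gaussian vector in $\R^K$\\
$\varepsilon_i$ & independent uniform signs\\
$|I|$ & length of an interval $I\subset[0,1]$\\
\bottomrule
\end{tabular}
\end{table}

\section{Auxiliary Lemmas}
We begin with four known results. The first is the convex hull form of the majorizing measure theorem, applied to the dual unit ball of a seminorm.

\begin{lemma}[see \cite{talagrand2005}, Section 2.1]\label{lem:tal}
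Let $|\cdot|$ be a seminorm on $\R^K$. There are vectors $u_1,u_2,\ldots$ with $\|u_i\|\leq C\,\E|G|/\sqrt{\log(i+1)}$ such that $|v|\leq\sup_i|\langle u_i,v\rangle|$ for all $v$.
\end{lemma}

\begin{lemma}[see \cite{tropp2012}, Theorem 4.1]\label{lem:tropp}
If $A_1,\dots,A_K$ are Hermitian $d\times d$ matrices with $\|\sum_jA_j^2\|\leq\sigma^2$, then $\mathbb P(\|\sum_jG_jA_j\|\geq t)\leq2d\,e^{-t^2/(2\sigma^2)}$ for $t>0$.
\end{lemma}

\begin{lemma}[see \cite{burgarth2022}, Lemma 1]\label{lem:ibp}
Let $U$ and $U'$ be the unitary evolutions over $[0,1]$ generated by piecewise constant Hermitian matrices $H(t)$ and $H'(t)$. Then
\[
\|U-U'\|\leq\sup_{s\in[0,1]}\Big\|\int_0^s(H-H')\Big\|\cdot\Big(1+\int_0^1\|H\|+\int_0^1\|H'\|\Big).
\]
\end{lemma}

\begin{lemma}[Contraction; see \cite{meir2003}]\label{lem:contraction}
Let $a_i,b_i$ be bounded real functions on a set $\mathcal H$ with $|a_i(\phi)-a_i(\phi')|\leq|b_i(\phi)-b_i(\phi')|$ for all $i,\phi,\phi'$. Then $\E\sup_{\mathcal H}\sum_i\varepsilon_ia_i\leq\E\sup_{\mathcal H}\sum_i\varepsilon_ib_i$.
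\end{lemma}

We next put a QNN into a normal form around an arbitrary point.

\begin{lemma}[Normal Form]\label{lem:normal}
Fix $x$ and $c\in\R^K$. On some finite-dimensional Hilbert space there are a unit vector $\psi$ and Hermitian matrices $\hat O,H_1,\dots,H_K$, with $\|\hat O\|\leq1$ and $\|H_j\|\leq1/(2\sqrt K)$, such that for all $w\in\R^K$
\[
F_x(c+w)=\langle\psi|W(w)^\dagger\hat O\,W(w)|\psi\rangle,\qquad W(w)=e^{-\ii w_KH_K}\cdots e^{-\ii w_1H_1}.
\]
Moreover, $|F_x|\leq1$, $\|\nabla F_x\|\leq1$ and $\|\nabla^2F_x\|\leq1$ everywhere. As a function of $\phi_j$ alone, $F_x$ is a linear combination of $1$, $\cos(\phi_j/\sqrt K)$ and $\sin(\phi_j/\sqrt K)$.
\end{lemma}
\begin{proof}
Purify $\rho(x)$ and dilate each fixed channel to a unitary using fresh ancillas. Split the $j$-th rotation into its $c_j$ part and its $w_j$ part, and move all factors that do not depend on $w$ into the observable. This gives the formula, with $H_j$ a unitary conjugate of $(P_j\otimes\Id)/(2\sqrt K)$. Since $\sum_j|v_j|\|H_j\|\leq\|v\|/2$, the first two derivatives of $W$ in direction $v$ have norms at most $\|v\|/2$ and $\|v\|^2/4$. The product rule gives the bounds on $F_x$. The last claim follows from $e^{-\ii\theta P/2}=\cos(\theta/2)\Id-\ii\sin(\theta/2)P$.
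\end{proof}

Finally, we bound a non-unitary evolution whose generator has small integrals over dyadic intervals. Let $B(t)$ be a piecewise constant matrix function on $[0,1]$. For an interval $I$, let $\mathcal P_I$ be the propagator of $y'=B(t)y$ across $I$, and put $B_I=\int_IB$ and $b_I=\int_I\|B\|$. The Dyson series gives
\begin{equation}\label{eq:dyson}
\|\mathcal P_I\|\leq e^{b_I},\qquad \|\mathcal P_I-\Id-B_I\|\leq e^{b_I}-1-b_I .
\end{equation}

\begin{lemma}[Dyadic Product Bound]\label{lem:dyadic}
Let $L\geq1$ and $1\leq k\leq2^L$ be integers, and put $\epsilon=1/(4\sqrt L)$. Suppose that
\begin{enumerate}
\item[(i)] $\|B_I\|\leq\epsilon\sqrt{k|I|}$ for every dyadic interval $I\subset[0,1]$ with $|I|\geq2^{-L}$;
\item[(ii)] $\sum_Jb_J^2\leq\epsilon2^{-L/2}$, where $J$ ranges over the dyadic intervals of length $2^{-L}$.
\end{enumerate}
Then $\|\mathcal P_{[0,1]}\|\leq4^k$.
\end{lemma}
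\begin{proof}
Let $d=\lceil\log_2k\rceil$. Say that a dyadic interval has level $p\in\{0,\dots,L-d\}$ if its length is $2^{-d-p}$. Let $\lambda_I$ be the part of the sum in (ii) with $J\subset I$. At level $p$, both $\|B_I\|$ and $\lambda_I$ are at most $\epsilon2^{-p/2}$. Define
\[
Q_{L-d}=0,\qquad Q_p=Q_{p+1}+4\epsilon^2+2^{-p-1}Q_{p+1}^2 .
\]
By downward induction, $Q_p\leq4L\epsilon^2+\frac14\sum_{j\geq0}2^{-j-1}=\frac12$. We claim that at level $p$,
\begin{equation}\label{eq:claim}
\|\mathcal P_I-\Id-B_I\|\leq\lambda_I+2^{-p}Q_p .
\end{equation}
At level $L-d$ this follows from \eqref{eq:dyson}, because $b_I\leq1$ and $e^b-1-b\leq b^2$ on $[0,1]$. If $I$ has level $p<L-d$ and halves $I_1,I_2$, then
\[
\mathcal P_I-\Id-B_I=\sum_{i=1}^2(\mathcal P_{I_i}-\Id-B_{I_i})+(\mathcal P_{I_2}-\Id)(\mathcal P_{I_1}-\Id).
\]
By induction, the sum has norm at most $\lambda_I+2^{-p}Q_{p+1}$. The product has norm at most
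\[
\big(2\epsilon2^{-(p+1)/2}+2^{-p-1}Q_{p+1}\big)^2\leq2^{-p}\big(4\epsilon^2+2^{-p-1}Q_{p+1}^2\big).
\]
This proves \eqref{eq:claim}. At level $0$ we obtain $\|\mathcal P_I\|\leq1+2\epsilon+\frac12\leq2$. There are $2^d<2k$ intervals of level $0$, and multiplying their propagators finishes the proof.
\end{proof}

\section{Proofs of Main Results}\label{app:proofs}
The upper bounds rest on two lemmas about QNNs. The first surrounds any point by a large convex set on which all gradients are controlled by a single norm.

\begin{lemma}[Local Gradient Bound]\label{lem:local}
Let $X$ be a finite nonempty set of inputs, $r\geq2$ and $c\in\R^K$. There is a seminorm $|\cdot|_c$ on $\R^K$ with
\begin{equation}\label{eq:width}
\E|G|_c\leq C\sqrt{\log r\cdot\log(r|X|)}
\end{equation}
such that the norm $N_c(v)=\max\{|v|_c,\|v\|/r\}$ has the following property. If $N_c(w)\leq1$, then
\[
|\langle\nabla F_x(c+w),v\rangle|\leq7N_c(v)\qquad\text{for all }x\in X\text{ and }v\in\R^K .
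\]
\end{lemma}
\begin{proof}
Put $\gamma=1/(100r^4)$, and let $L$ be the least positive integer with $2^L\geq10^8Lr^4$. Then $L\leq C\log r$. For each $x\in X$ take the normal form of Lemma \ref{lem:normal}. We suppress $x$ from the notation and write $H(v)=\sum_jv_jH_j$.

\textit{Step 1: a grading of the Hilbert space.} The positive map $\Phi(\sigma)=\sum_jH_j\sigma H_j$ satisfies $\Tr\,\Phi(\sigma)\leq\frac14\Tr\,\sigma$ for $\sigma\succeq0$. Let $\sigma_0$ be the average of $|\psi\rangle\langle\psi|$ and the maximally mixed state, and set
\[
\omega=\frac34\sum_{k\geq0}\Phi^k(\sigma_0).
\]
Then $\omega\succ0$, $\Tr\,\omega\leq1$, $\Phi(\omega)\preceq\omega$ and $\omega\succeq\frac38|\psi\rangle\langle\psi|$. For $k\geq0$, let $E_k$ be the spectral projector of $\omega$ for the interval $(\gamma^{2k+2},\gamma^{2k}]$. These projectors sum to $\Id$. Put $\Pi_k=E_0+\dots+E_k$ and $\tilde\psi=E_0\psi$. Since $\Tr\,\omega\leq1$ and $(\Id-E_0)\omega(\Id-E_0)\preceq\gamma^2\Id$, we have
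\begin{equation}\label{eq:rank}
\mathrm{rank}\,\Pi_k\leq\gamma^{-2k-2},\qquad\|\psi-\tilde\psi\|\leq2\gamma .
\end{equation}
Let $v$ be real and let $\xi$ be a unit vector in the range of $E_l$. By Cauchy--Schwarz and $E_k\preceq\gamma^{-2k-2}\omega$,
\[
\|E_kH(v)\xi\|^2\leq\|v\|^2\langle\xi|\Phi(E_k)|\xi\rangle\leq\|v\|^2\gamma^{-2k-2}\langle\xi|\omega|\xi\rangle\leq\|v\|^2\gamma^{2(l-k-1)} .
\]
As $H(v)$ is Hermitian, this gives $\|E_kH(v)E_l\|\leq\gamma^{|l-k|-1}\|v\|$. Define
\[
\tilde H_j=\sum_{|k-l|\leq1}E_kH_jE_l,\qquad\tilde H(v)=\sum_jv_j\tilde H_j .
\]
For any matrix $A$ and fixed $d$, the norm of $\sum_kE_kAE_{k+d}$ is the largest norm of its summands. Therefore
\begin{equation}\label{eq:band}
\|\tilde H_j\|\leq\frac3{2\sqrt K},\qquad\|H(v)-\tilde H(v)\|\leq2\sum_{d\geq2}\gamma^{d-1}\|v\|\leq4\gamma\|v\| .
\end{equation}
Each $\tilde H_j$ is Hermitian and maps the range of $\Pi_k$ into the range of $\Pi_{k+1}$.

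\textit{Step 2: replacing $H_j$ by $\tilde H_j$.} For $z\in\mathbb C^K$, let $\tilde W(z)=e^{-\ii z_K\tilde H_K}\cdots e^{-\ii z_1\tilde H_1}$. This is the propagator over $[0,1]$ of $-\ii\tilde H_z(t)$, where $\tilde H_z(t)=Kz_j\tilde H_j$ for $t\in[\frac{j-1}K,\frac jK)$. Define $H_z(t)$ in the same way. For an interval $I$, put $\mu_j(I)=K\,|I\cap[\frac{j-1}K,\frac jK)|$. These numbers lie in $[0,1]$ and sum to $K|I|$. By \eqref{eq:band} and Cauchy--Schwarz,
\begin{equation}\label{eq:int}
\int_I\tilde H_z=\sum_j\mu_j(I)z_j\tilde H_j,\qquad
\Big(\int_I\|\tilde H_z\|\Big)^2\leq\frac94|I|\sum_j\mu_j(I)|z_j|^2 .
\end{equation}
The same holds for $H_z$, with $\frac14$ in place of $\frac94$.

Let $w$ be real with $\|w\|\leq2r$. By \eqref{eq:band}, the integral of $H_w-\tilde H_w$ over any interval has norm at most $8\gamma r$. Lemma \ref{lem:ibp} then gives $\|W(w)-\tilde W(w)\|\leq8\gamma r(1+r+3r)\leq40\gamma r^2$. Put $\tilde F(w)=\langle\tilde\psi|\tilde W(w)^\dagger\hat O\,\tilde W(w)|\tilde\psi\rangle$. With \eqref{eq:rank} we obtain
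\begin{equation}\label{eq:approx}
|F_x(c+w)-\tilde F(w)|\leq2(40\gamma r^2+2\gamma)\leq r^{-2}\qquad(\|w\|\leq2r).
\end{equation}

\textit{Step 3: the seminorm.} For $z\in\mathbb C^K$, define
\[
A_{x,k,I}(z)=\sum_j\mu_j(I)z_j\,\Pi_k\tilde H_j\Pi_k,\qquad
|z|_c=96\sqrt L\,\max_{x,k,I}\frac{\|A_{x,k,I}(z)\|}{\sqrt{k|I|}} .
\]
The maximum is over $x\in X$, $1\leq k\leq2^L$ and dyadic $I$ with $|I|\geq2^{-L}$. This is a seminorm on $\mathbb C^K$, and we extend $N_c$ to $\mathbb C^K$ by its defining formula. Apply Lemma \ref{lem:tropp} on the range of $\Pi_k$, with $d\leq\gamma^{-4k}$ and $\sigma^2=\frac94|I|$. It gives
\[
\mathbb P\Big(\|A_{x,k,I}(G)\|\geq t\sqrt{k|I|}\Big)\leq\min\Big\{1,\,2\big(\gamma^{-4}e^{-2t^2/9}\big)^k\Big\}\leq2\gamma^{-4}e^{-2t^2/9}.
\]
There are at most $2^{2L+1}|X|$ triples $(x,k,I)$. By a union bound and integration in $t$, the expectation of the maximum is at most $C\sqrt{\log(r|X|)}$. This proves \eqref{eq:width}.

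\textit{Step 4: a bound at complex parameters.} For $k\geq1$, let $W_k(z)$ be the propagator over $[0,1]$ of $B(t)=-\ii\,\Pi_k\tilde H_z(t)\Pi_k$. We claim that
\begin{equation}\label{eq:Wk}
\|W_k(z)\|\leq4^k\qquad\text{whenever }N_c(z)\leq24 .
\end{equation}
If $k>2^L$, then \eqref{eq:dyson} and \eqref{eq:int} give $\|W_k(z)\|\leq e^{36r}\leq4^k$. If $k\leq2^L$, we use Lemma \ref{lem:dyadic}. Condition (i) follows from $|z|_c\leq24$. For condition (ii), \eqref{eq:int} and the choice of $L$ give
\[
\sum_Jb_J^2\leq\frac94\,2^{-L}\|z\|^2\leq1296\,r^22^{-L}\leq\frac{2^{-L/2}}{4\sqrt L}.
\]
This proves \eqref{eq:Wk}.

Expand the entire function $\tilde W(z)\tilde\psi=\sum_{k\geq0}\Psi_k(z)$ into homogeneous polynomials. The term $\Psi_k$ is a combination of vectors $\tilde H_{j_1}\cdots\tilde H_{j_k}\tilde\psi$. By the last sentence of Step 1, these vectors do not change if each $\tilde H_j$ is replaced by $\Pi_k\tilde H_j\Pi_k$. So $\Psi_k$ is also the degree-$k$ part of $W_k(z)\tilde\psi$. If $N_c(z)\leq3$, Cauchy's estimate for $\zeta\mapsto W_k(\zeta z)\tilde\psi$ on the circle $|\zeta|=8$ gives $\|\Psi_k(z)\|\leq4^k/8^k$. Since $\|\Psi_0\|\leq1$, we conclude that
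\begin{equation}\label{eq:hol}
\|\tilde W(z)\tilde\psi\|\leq2\qquad\text{whenever }N_c(z)\leq3 .
\end{equation}

\textit{Step 5: the gradient.} By homogeneity in $v$, we may assume that the real vectors $w,v$ satisfy $N_c(w)\leq1$ and $N_c(v)\leq1$. By \eqref{eq:hol}, the function $s\mapsto\tilde W(w+sv)\tilde\psi$ has norm at most $2$ on the disc $|s|\leq2$. Its derivative therefore has norm at most $2$ for $|s|\leq1$. For real $s$ the function itself has norm at most $1$. Hence $s\mapsto\tilde F(w+sv)$ is $4$-Lipschitz on $[0,1]$. Take $s=r^{-2}$. Taylor's formula, the bound $\|\nabla^2F_x\|\leq1$ and \eqref{eq:approx} give
\[
|\langle\nabla F_x(c+w),v\rangle|\leq\frac{|F_x(c+w+sv)-F_x(c+w)|}{s}+\frac{sr^2}2\leq4+2+\frac12\leq7 .\qedhere
\]
\end{proof}

The second lemma writes the QNN exactly as a Gaussian average of a bounded function. It does so by inverting dephasing noise, as in \cite{temme2017}. A standard relative entropy argument \cite{meir2003} then applies.

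\begin{lemma}[Rademacher Complexity of a Union of Balls]\label{lem:rad}
Suppose that every point of $\mathcal H\subset\R^K$ is within distance $r$ of a finite set $\mathcal C$. Then, for any inputs $x_1,\dots,x_m$,
\[
\E\sup_{\phi\in\mathcal H}\frac1m\sum_{i=1}^m\varepsilon_iF_{x_i}(\phi)\leq\sqrt{\frac{e\,(2\log|\mathcal C|+r^2)}{m}} .
\]
\end{lemma}
\begin{proof}
Let $q=e^{1/(2K)}$, and let $\mathbf e_j$ be the $j$-th coordinate vector. By Lemma \ref{lem:normal}, $F_x$ is a constant plus a sinusoid in each variable $\phi_j$. Averaging over a standard Gaussian shift of $\phi_j$ divides the sinusoid by $q$ and keeps the constant. The operator
\[
(\mathcal T_jF)(\phi)=\frac{1+q}2F(\phi)+\frac{1-q}2F(\phi+\pi\sqrt K\,\mathbf e_j)
\]
multiplies the sinusoid by $q$, keeps the constant, and increases the supremum norm by a factor of at most $q$. So $\hat F_x=\mathcal T_1\cdots\mathcal T_KF_x$ satisfies
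\[
F_x(\phi)=\E\,\hat F_x(\phi+G),\qquad|\hat F_x|\leq q^K=\sqrt e .
\]
Let $\mathcal Q$ be the uniform mixture of the Gaussians $\mathcal N(c,\Id)$, $c\in\mathcal C$. For $\phi\in\mathcal H$, the relative entropy of $\mathcal N(\phi,\Id)$ with respect to $\mathcal Q$ is at most $D=\log|\mathcal C|+r^2/2$. The Donsker--Varadhan inequality gives, for $\lambda>0$,
\[
\lambda\sup_{\phi\in\mathcal H}\sum_i\varepsilon_iF_{x_i}(\phi)\leq D+\log\int\exp\Big(\lambda\sum_i\varepsilon_i\hat F_{x_i}\Big)d\mathcal Q .
\]
By Jensen's inequality and Hoeffding's lemma, the expectation of the right side is at most $D+\lambda^2em/2$. Optimizing over $\lambda$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cover}}
We track the trajectory with a center that moves by discrete jumps. The decrease in squared distance caused by a jump pays for its description.

\begin{proof}
Put $r=4\sqrt\tau$, and take the seminorms $|\cdot|_a$, $a\in\R^K$, from Lemma \ref{lem:local}.

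\textit{Dictionaries.} Apply Lemma \ref{lem:tal} to $|\cdot|_a$, and let $D_a=\{\pm u_i/\|u_i\|^2:u_i\neq0\}$. By \eqref{eq:width}, there is a number $\Lambda=C\log r\log(r|X|)$, the same for all $a$, such that $\Lambda/\|u_i\|^2\geq4\log(i+1)$. Hence
\begin{equation}\label{eq:kraft}
\sum_{d\in D_a}e^{-\Lambda\|d\|^2}\leq2\sum_{i\geq1}(i+1)^{-4}\leq\frac14 .
\end{equation}
If $|w|_a>1$, then $|\langle u_i,w\rangle|>1$ for some $i$. So some $d\in D_a$ satisfies $\langle w,d\rangle>\|d\|^2$, and therefore
\begin{equation}\label{eq:progress}
\|w-d\|^2+\|d\|^2\leq\|w\|^2 .
\end{equation}

\textit{The centers.} A \emph{chain} is a finite sequence of pairs $(a_k,c_k)$ with $a_0=c_0=\phi_0$ and
\[
a_k\in\{a_{k-1},c_{k-1}\},\qquad c_k-c_{k-1}\in D_{a_k}\qquad(k\geq1).
\]
Its cost is $\sum_k\|c_k-c_{k-1}\|^2$, and its center is the last $c_k$. Each link has at most two choices of $a_k$, so \eqref{eq:kraft} gives
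\[
\sum_{\text{chains}}e^{-\Lambda\cdot\mathrm{cost}}\leq\sum_{k\geq0}2^{-k}=2 .
\]
Let $\mathcal C$ be the set of centers of chains of cost at most $15\tau$. Then $|\mathcal C|\leq2e^{15\Lambda\tau}$, which is the required size.

\textit{Tracking.} Fix a trajectory $\phi_{t+1}=\phi_t+h_tg_t$ as in the definition of $\mathcal H_\tau(X)$. We move a point $\phi$ along its segments and build a chain, whose current center we call $c$. If $s\leq\tau$ is the total step length used so far, we maintain the invariant
\begin{equation}\label{eq:inv}
\|\phi-c\|^2+\mathrm{cost}\leq15s .
\end{equation}
It holds initially, and it implies $\|\phi-c\|\leq r$. When $|\phi-c|_a>1$, an \emph{$a$-jump} replaces $c$ by $c+d$, where $d\in D_a$ satisfies \eqref{eq:progress} for $w=\phi-c$. A jump preserves \eqref{eq:inv}. By \eqref{eq:kraft}, it also lowers $\|\phi-c\|^2$ by at least $(\log4)/\Lambda$. Thus only finitely many jumps can occur while $\phi$ stays fixed.

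Step $t$ starts with $\phi=\phi_t$ and has two phases.
\begin{enumerate}
\item While $|\phi_t-c|_c>1$, make a $c$-jump. When this stops, set $a=c$. Now $N_a(\phi_t-a)\leq1$, so Lemma \ref{lem:local} and convexity give $|\langle g_t,v\rangle|\leq7N_a(v)$ for all $v$.
\item Keep $a$ fixed, and split $h_t$ into finitely many pieces $h\leq1$. For each piece, first make $a$-jumps until $|\phi-c|_a\leq1$, so that $N_a(\phi-c)\leq1$. Then replace $\phi$ by $\phi+hg_t$. Since $\|g_t\|\leq1$, this raises $\|\phi-c\|^2$ by
\[
2h\langle g_t,\phi-c\rangle+h^2\|g_t\|^2\leq14h+h^2\leq15h,
\]
which preserves \eqref{eq:inv}.
\end{enumerate}
Every jump uses either the dictionary of the current center or that of the previous jump, so the jumps form a chain. At the end, \eqref{eq:inv} shows that $c\in\mathcal C$ and that the endpoint is within distance $4\sqrt\tau$ of $c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Its Corollaries}
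\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\phi=\sqrt K\theta$ and $z=(x,y)$, let $\bar\ell(\phi;z)=\ell(f_\theta(x);y)-\ell(f_{\theta_0}(x);y)$. Then $|\bar\ell|\leq b:=\min\{M,2\alpha_\ell\|O\|\}$. For $s\geq1$, define
\[
\Delta_s^\pm(S)=\sup_{\phi\in\mathcal H_s(S)}\pm\Big(\E_z\bar\ell(\phi;z)-\frac1m\sum_i\bar\ell(\phi;z_i)\Big)\leq4\alpha_\ell\|O\| .
\]
By continuity, the supremum may be restricted to trajectories with rational step lengths and rational convex weights, so it is measurable.

Let $1\leq s\leq2m$, and let $S'$ be an independent copy of $S$. The set $\mathcal H_s(S\cup S')$ contains $\mathcal H_s(S)$ and does not change when $z_i$ and $z_i'$ are swapped. By Jensen's inequality and symmetry, for $\lambda>0$,
\[
\E\,\Delta_s^\pm\leq\E Z,\qquad\E\,e^{\lambda\Delta_s^\pm}\leq\E\,e^{\lambda Z},\qquad
Z=\sup_{\phi\in\mathcal H_s(S\cup S')}\frac1m\sum_i\varepsilon_i\big(\bar\ell(\phi;z_i')-\bar\ell(\phi;z_i)\big).
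\]
Condition on $S$ and $S'$, and split $Z$ into two suprema. Apply Lemma \ref{lem:contraction}, then Lemma \ref{lem:rad} with the cover from Theorem \ref{thm:cover} for at most $2m$ inputs. This gives
\begin{equation}\label{eq:mean}
\E_\varepsilon Z\leq\mu_s:=C\alpha_\ell\|O\|\sqrt{\frac sm}\,\log(2m).
\end{equation}
Changing one sign changes $Z$ by at most $4b/m$. The bounded differences inequality therefore gives $\E_\varepsilon e^{\lambda Z}\leq\exp(\lambda\mu_s+2\lambda^2b^2/m)$. By Chernoff's bound, for each choice of sign, with probability at least $1-\delta'$,
\begin{equation}\label{eq:tail}
\Delta_s^\pm\leq\mu_s+b\sqrt{8\log(1/\delta')/m}.
\end{equation}

\textit{Part (a).} Use \eqref{eq:tail} for both signs, with $s=2^j$ and $\delta'=2^{-j-3}\delta$ for $0\leq j\leq\lceil\log_2m\rceil$. The failure probabilities sum to at most $\delta/2$. By Hoeffding's inequality, $|\gap(\theta_0)|\leq M\sqrt{\log(4/\delta)/(2m)}$ with probability at least $1-\delta/2$. Suppose that all these bounds hold.

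Consider a run with $\tau\leq m$, and let $j\geq0$ be least with $\tau\leq2^j$. By Remark \ref{rem:reach},
\[
|\gap(\theta_T)|\leq|\gap(\theta_0)|+\mu_{2^j}+2\alpha_\ell\|O\|\sqrt{\frac{8(j+3)}m}+M\sqrt{\frac{8\log(1/\delta)}m}.
\]
Since $j+3\leq3\cdot2^j\leq6(1+\tau)$, this is the claimed bound. For a run with $\tau>m$, the claim follows from $|\gap(\theta_T)|\leq|\gap(\theta_0)|+4\alpha_\ell\|O\|$.

\textit{Part (b).} Condition on the indices, and choose a set $\mathcal J\subset[m]$ of size $n$ that contains all of them. Then $\theta_T$ depends only on the subsample $S_{\mathcal J}$. The other examples contribute zero to the expected gap, and $\E\,\gap(\theta_0)=0$. Thus
\[
|\E\,\gap(\theta_T)|\leq\frac nm\max_\pm\E\,\Delta^\pm_{1+\tau}(S_{\mathcal J}).
\]
If $1+\tau\leq2n$, apply \eqref{eq:mean} with sample size $n$. Otherwise use $\Delta_{1+\tau}^\pm\leq4\alpha_\ell\|O\|$.
\end{proof}

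\begin{proof}[Proof of Corollaries \ref{cor:steps} and \ref{cor:noise}]
The first follows from \eqref{eq:tau} and $\sum_{t<T}1/(t+1)\leq\log(eT)$. For the second, the depolarizing channel commutes with unitary conjugation. So the noisy output is $qf_\theta(x)+(1-q)2^{-N}\Tr\,O$, where $f_\theta$ is the noiseless output. Training the noisy circuit is therefore the same as training the noiseless one with the loss $(f,y)\mapsto\ell(qf+(1-q)2^{-N}\Tr\,O;y)$. This loss is $q\alpha_\ell$-Lipschitz, and Theorem \ref{thm:main}(a) applies with $q\alpha_\ell$ and $q\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
We split the data into $k$ groups. Each group controls one unstable direction, which amplifies the random imbalance of signs in that group.

\textit{The circuit.} Let $J$ be the largest power of two with $2J\leq K$, so that $J>K/4$. Take two registers $A$ and $B$ of $J$ qubits each, and apply one trainable $Z$-rotation to every qubit. The remaining $K-2J$ rotations act on a spare qubit that is not measured. Let
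\[
O=\tfrac13(X_A+X_B+X_AX_B),
\]
where $X_A$ and $X_B$ are the products of the Pauli $X$ matrices on the two registers. Then $\|O\|=1$.

\textit{The data.} Let $k\leq J$, and let $s_1,\dots,s_k\in\{\pm1\}^J$ be distinct rows of a Hadamard matrix. Put $u_g=\langle s_g,\theta^A\rangle$ and $u_g'=\langle s_g,\theta^B\rangle$. Write $|s\rangle$ for the basis state with $Z$-eigenvalues $s$. For $\varepsilon=\pm1$, let $\varrho_{g,\varepsilon}$ be the pure state $(|s_g\rangle-\ii\varepsilon|{-s_g}\rangle)/\sqrt2$. If register $A$ starts in this state, then after the rotations $X_A$ has expectation $\varepsilon\sin u_g$. Let $\bar\varrho$ be the maximally mixed state of one register, and let $p\in[0,1]$. The input $x=(g,\varepsilon)$ is uniform on $[k]\times\{\pm1\}$, the label is $y=1$, and
\[
\rho(g,\varepsilon)=\frac p3\Big(\varrho_{g,\varepsilon}\otimes\bar\varrho+\bar\varrho\otimes\varrho_{g,\varepsilon}+\frac1{2k}\sum_{g',\varepsilon'}\varrho_{g',\varepsilon'}\otimes\varrho_{g',\varepsilon'}\Big)+(1-p)\,\bar\varrho\otimes\bar\varrho .
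\]
The output is
\[
f_\theta(g,\varepsilon)=\frac p9\Big(\varepsilon\sin u_g+\varepsilon\sin u_g'+\frac1k\sum_{g'}\sin u_{g'}\sin u_{g'}'\Big).
\]

\textit{The dynamics.} Write $x_i=(g_i,\varepsilon_i)$ and $a=\eta pJ/9$. By symmetry, $u_g=u_g'$ throughout the run. Since the $s_g$ are orthogonal, the coordinate $u_g$ starts at $0$ and evolves by
\begin{equation}\label{eq:dyn}
u_{g,t+1}=u_{g,t}+a\Big(\xi_{g,t}+\frac1k\sin u_{g,t}\Big)\cos u_{g,t},\qquad\xi_{g,t}=\varepsilon_{i_t}\mathbf 1[g_{i_t}=g].
\end{equation}
We have $aT=p\tau J/(9K)$. So any $a>0$ with $aT\leq\tau/36$ is obtained from some $p\in[18aT/\tau,1]$. The last term of $f_\theta$ does not depend on $x$, and the other two have population mean zero. Since the examples are exchangeable,
\begin{equation}\label{eq:gapformula}
\E\,\gap(\theta_T)=\frac{2p}9\,\E[\varepsilon_1\sin u_{g_1,T}].
\end{equation}

\begin{lemma}[Amplification]\label{lem:amp}
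Let $\lambda=1+a/k$ and $\varsigma=\sqrt{a+k/m}$. If $\lambda^T\varsigma\leq2^{-10}$, then
\[
\E[\varepsilon_1\sin u_{g_1,T}]\geq\frac{3k}{16m}(\lambda^T-1).
\]
\end{lemma}
\begin{proof}
The hypothesis implies that $a$ and $k/m$ are at most $2^{-20}$. Fix $g=g_1$ and drop it from the subscripts. Replace $\varepsilon_1$ in \eqref{eq:dyn} by a variable $\sigma\in[-1,1]$. Then
\begin{equation}\label{eq:ftc}
\E[\varepsilon_1\sin u_T]=\frac12\,\E\int_{-1}^1\partial_\sigma\sin u_T\,d\sigma .
\end{equation}
The update map has derivative $D_t=1+\frac ak\cos2u_t-a\xi_t\sin u_t\geq1-2a>0$ and fixes $\pm\pi/2$. So $|u_t|\leq\pi/2$ for all $t$, and
\begin{equation}\label{eq:deriv}
\partial_\sigma\sin u_T=a\cos u_T\sum_{s<T}\mathbf 1[i_s=1]\cos u_s\prod_{s<t<T}D_t\geq0 .
\end{equation}
Put $\beta_t=a(\mathbf 1[g_{i_t}=g]+1/k)$ and
\[
Y=\sum_{t<T}\beta_t\lambda^{t-T},\qquad Z=\max_{t\leq T,\ |\sigma|\leq1}\Big|a\sum_{j<t}\lambda^{-j-1}\xi_j\Big| .
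\]
Let $\mathcal E$ be the event that $Y\leq16$ and $Z\leq\lambda^{-T}/64$.

\textit{On $\mathcal E$ the dynamics are nearly linear.} If $|u_t|\leq1$, then $|u_{t+1}-\lambda u_t-a\xi_t|\leq\beta_tu_t^2$. We claim that $|u_t|\leq\lambda^{t-T}/32$ on $\mathcal E$, for all $\sigma$ and all $t\leq T$. Indeed, if this holds before time $t$, then
\[
\lambda^{-t}|u_t|\leq Z+\sum_{j<t}\lambda^{-j-1}\beta_ju_j^2\leq Z+\frac{\lambda^{-T}Y}{1024}\leq\frac{\lambda^{-T}}{32}.
\]
Consequently $D_t\geq\lambda(1-\beta_t|u_t|)$ and $\sum_t\beta_t|u_t|\leq Y/32\leq\frac12$. Also $\cos u_T\cos u_s\geq\frac34$. So on $\mathcal E$, \eqref{eq:deriv} gives
\begin{equation}\label{eq:derivlow}
\partial_\sigma\sin u_T\geq\frac{3a}8\sum_{s<T}\mathbf 1[i_s=1]\lambda^{T-1-s}.
\end{equation}

\textit{The event $\mathcal E$ is likely.} Fix $s$. In this paragraph all expectations are conditional on $i_s=1$. We use $\sum_{j\geq1}\lambda^{-j}=k/a$ throughout. For $t\neq s$ we have $\E\beta_t\leq a(2/k+1/m)$, so $\E Y\leq a+2+k/m\leq4$.

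To bound $Z$, write $\xi_j=\sigma\mathbf 1[i_j=1]+\xi_j^0$, and note that $\xi^0_s=0$. Given $S$, the variables $\xi_j^0$ with $j\neq s$ are independent, with common mean $\mu=\frac1m\sum_{i\geq2}\varepsilon_i\mathbf 1[g_i=g]$. Moreover, $\E\mu^2\leq1/(mk)$ and $\E(\xi_j^0)^2\leq1/k$. There are three contributions to $\E Z$.
\begin{itemize}
\item The visits to the first example contribute at most $a+k/m$.
\item The means contribute at most $k\,\E|\mu|\leq\sqrt{k/m}$.
\item By Doob's inequality, the centered terms contribute at most $2(a^2\cdot\frac1k\cdot\frac ka)^{1/2}=2\sqrt a$.
\end{itemize}
Thus $\E Z\leq3\sqrt a+2\sqrt{k/m}\leq4\varsigma$. The hypothesis says that $\lambda^{-T}/64\geq16\varsigma$. Markov's inequality, applied to $Y$ and to $Z$, gives $\mathbb P(\mathcal E\mid i_s=1)\geq\frac12$.

Finally, insert \eqref{eq:derivlow} into \eqref{eq:ftc} on $\mathcal E$, and use \eqref{eq:deriv} off $\mathcal E$. This yields
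\[
\E[\varepsilon_1\sin u_T]\geq\frac{3a}8\cdot\frac1{2m}\sum_{s<T}\lambda^{T-1-s}=\frac{3k}{16m}(\lambda^T-1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose that $k\leq J$, $aT\leq\tau/36$ and $\lambda^T\varsigma\leq2^{-10}$. Then \eqref{eq:gapformula} and Lemma \ref{lem:amp} give
\begin{equation}\label{eq:final}
\E\,\gap(\theta_T)\geq\frac{3aT}{4\tau}\cdot\frac km\,(\lambda^T-1).
\end{equation}
It remains to choose $k$ and $a$.

\textit{Part (a).} Take $k=1$ and $aT=b:=\tau/(4C_0)\leq\frac14\log(2n)$. Then $\lambda^T\varsigma\leq(2n)^{1/4}\sqrt{(b+1)/n}$, which is at most $2^{-10}$ for $n\geq n_0$. In particular $a\leq1$, so $\lambda^T\geq e^{b/2}$. Now \eqref{eq:final} gives the claim.

\textit{Part (b).} Put $b=\tau/C_0$ and $Q=\sqrt{8n/\tau}$. The assumptions on $\tau$ give $Q>e$ and $b\geq\log(2n)\geq2\log Q$. Let $k=\lfloor b/(2\log Q)\rfloor\geq1$. Then
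\[
\frac b{4\log Q}\leq k\leq\frac b2\leq J,
\]
where the last inequality uses $\tau\leq K$. Since $b\leq T$, we have $(1+b/(kT))^T\geq e^{b/(2k)}\geq Q$. So there is $a\leq b/T$ with $\lambda^T=Q$, and it satisfies $aT\geq k\log Q\geq b/4$. Moreover $\varsigma^2\leq2b/n$, so $\lambda^T\varsigma\leq\sqrt{16/C_0}=2^{-10}$. By \eqref{eq:final},
\[
\E\,\gap(\theta_T)\geq\frac3{16C_0}\cdot\frac b{4m\log Q}\cdot\frac Q2\geq c_0\,\frac{\sqrt{n\tau}}{m\log(8n/\tau)} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:unstable}}
\begin{proof}
Apply $K$ trainable $Z$-rotations to one qubit and measure Pauli $X$. Put $u=\sum_j\theta_j$. The input state $(|0\rangle+e^{\ii\varphi}|1\rangle)/\sqrt2$ gives the output $\cos(u+\varphi)$. Let $z$ and $z'$ be examples with label $1$ and outputs $-\cos u$ and $\sin u$. With $h=\eta K=\tau/T\leq1$, the SGD updates on $z$ and $z'$ are, respectively,
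\[
u\mapsto u+h\sin u,\qquad u\mapsto u+h\cos u .
\]
Let $S$ consist of $m$ copies of $z$. On $S$, the run stays at $u=0$. Let $S'$ be obtained by replacing one copy with $z'$, and consider the run on $S'$.

Both updates are nondecreasing and map $[0,\pi]$ into itself. On $[0,\pi/4]$ we have $\cos u\geq\sin u\geq u/2$ and $\cos u\geq1/2$. So $\bar u_t=\min\{u_t,\pi/4\}$ satisfies
\[
\bar u_{t+1}\geq\min\{(1+h/2)\bar u_t,\ \pi/4\}
\]
at every step, and $\bar u_{t+1}\geq\min\{\bar u_t+h/2,\pi/4\}$ whenever $z'$ is drawn.

Let $V$ be the number of draws of $z'$ in the first $\lceil T/2\rceil$ steps. It is binomial, with mean $\mu\geq T/(2m)\geq n/(2m)$. By the Paley--Zygmund inequality,
\[
\mathbb P(V>\mu/2)\geq\frac{\mu}{4(1+\mu)}\geq\frac n{12m}.
\]
On this event, $V\geq\max\{1,T/(4m)\}\geq T/(4n)$, so $\bar u_{\lceil T/2\rceil}\geq\min\{\tau/(8n),\pi/4\}$. At least $T/3$ steps remain, and $(1+h/2)^{T/3}\geq e^{\tau/12}\geq2n$. Hence $u_T\in[\pi/4,\pi]$ on this event.

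The loss at $z$ is $1+\cos u$, which equals its maximum $2$ for the run on $S$. The expected losses of the two runs at $z$ therefore differ by
\[
\E[1-\cos u_T]\geq\Big(1-\frac1{\sqrt2}\Big)\frac n{12m}\geq\frac n{48m}.\qedhere
\]
\end{proof}

\end{document}
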